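# Rebalancing Erases Classes: Active Learning with Refreshed Class Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learners facing class imbalance often recompute inverse-frequency weights after every acquisition phase. `FalOTS` (Tran et al., 2026) builds its target-aware gradient from these weights and leaves the target risk across phases open. We show that training on the refreshed weights creates a destructive feedback loop. For any continuous positive posterior and any compact, well-specified model class, entropy sampling from large pools drives the labeled prior to the posterior of a single input. All classes then tie at that input. If the posterior is softmax-linear, every class whose weight vector lies in the convex hull of the others stops being predicted. For $C$ ordered classes, entropy, least-confidence and margin sampling each leave only the first and last class. Balanced accuracy can fall from nearly $1$ to about $2/C$ on a perfectly balanced pool, although the same loop with frozen weights is Bayes-consistent. For class-weighted softmax regression refitted after every label, we prove almost-sure collapse from any initial labeled set containing all classes.

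## 1 Introduction

Uncertainty sampling spends labels where the current model is least decided (Lewis & Gale, 1994). Class rebalancing corrects a model for the class frequencies of its training set (Menon et al., 2021). Under class imbalance it is natural to alternate the two, updating the correction as labels arrive (Zhu & Hovy, 2007). Tran et al. (2026) bring such updates to federated active learning (FAL), with a server that broadcasts the ratio of the target prior to the current labeled prior.

Their justification of this ratio assumes that acquisition preserves the distribution of inputs within each class. They acknowledge that this can fail, and they list acquisition bias and cross-phase target risk as open directions. The difficulty is that the weights determine the queries, which determine the next weights. We ask which classifier this loop produces when the correction is carried out in full.

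The answer follows from one mechanism. Labeling an input raises the counts of its likely classes, and rebalancing then penalizes those classes. The input therefore looks *more* uncertain than before.

Our contributions are:

1. We identify a Lyapunov function for the loop and determine the form of its limit for general distributions and model classes (Secs. 3.1–3.2).
2. We show that the loop erases classes. For ordered labels, each of the three standard uncertainty scores removes all but two (Sec. 3.3).
3. We prove almost-sure collapse, with rates, for sequentially refitted softmax regression, where estimation error does not become negligible (Sec. 4).

The results concern the weighted objective whose gradient `FalOTS` uses. We do not analyze its ascent-only optimizer.

## 2 Revisiting Class Weights in Active Learning

### 2.1 Preliminaries

**Data.** Inputs lie in a compact metric space $\mathcal X$ and labels in $\{1,\dots,C\}$. Each of $K$ clients holds $M$ independent inputs from a law $P_k$ with full support. Given the inputs, labels are independent with a common posterior $\eta(x)$. Let $P=K^{-1}\sum_kP_k$ and $\pi_{\rm pool}=\mathbb E_P\,\eta(x)$. We write $\sigma$ for softmax, $\ell$ for cross-entropy and $u$ for the uniform prior. Vector products, quotients and logarithms are entrywise.

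**Assumption 1** (Well-specified model)**.** The posterior is continuous and $\eta_y(x)\ge\kappa>0$. The model class $\mathcal F$ consists of continuous logit functions and is compact in the supremum norm. It contains $\log\eta+b$ whenever $\|b\|_\infty\le R:=1+\log(2/\kappa)$.

This covers a network with bounded weights that can represent $\log\eta$ and has enough range in its output bias.

**Class Priors.** The target prior is uniform, so a classifier $h$ is judged by its balanced accuracy

$$\mathrm{Acc}(h)=\frac1C\,\mathbb E_P\left[\frac{\eta_{h(x)}(x)}{\pi_{\rm pool}(h(x))}\right].\tag{1}$$

For a positive vector $\pi$, define the rebalanced posterior

$$p_\pi(x)=\sigma(\log\eta(x)-\log\pi).$$

The largest coordinate of $p_{\pi_{\rm pool}}$ gives the optimal accuracy $\mathrm{Acc}^\star$.

**The FAL Loop.** Fix a number of phases $S$ and a budget fraction $\varepsilon\le1/S$. Each client first labels $m=\lfloor\varepsilon M\rfloor$ random inputs. Phase $s$ has three steps.

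1. The server computes the labeled prior $\pi_s$ and broadcasts $w_s=1/\tilde\pi_s$. Here $\tilde\pi_s=\pi_se^{\xi_s}$, with $\xi_s$ independent and uniform on $[-\nu,\nu]^C$ for some $\nu\le1$.
2. Training minimizes $\sum_iw_s(y_i)\ell(f(x_i),y_i)$ over $\mathcal F$. This gives probabilities $\hat p_s$ and a classifier $\hat h_s$.
3. If $s<S$, each client labels its $m$ unlabeled inputs with the highest score $U(\hat p_s(x))$.

The choice $\nu=0$ gives the weights of Tran et al. (2026), up to a common factor. Only Theorem 3 and its corollary need $\nu>0$, to break exact symmetries, and there $\nu$ may be arbitrarily small. Step 2 may be replaced by unweighted training followed by subtracting $\log\tilde\pi_s$ from the logits.

We consider three scores: entropy, least confidence $-p_{(1)}$, and margin $p_{(2)}-p_{(1)}$, where $p_{(1)}\ge p_{(2)}$ are the two largest probabilities. An event holds *for large pools* if its probability tends to one as $M\to\infty$ with everything else fixed.

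### 2.2 Limitations of Refreshed Weights

Selecting on inputs leaves the posterior unchanged (Zadrozny, 2004). Training therefore recovers the posterior tilted by whichever weights it receives. Let $\bar\pi_s$ be the mean of $\eta(x_i)$ over the inputs labeled by phase $s$.

**Proposition 1** (Accurate training)**.** *Under Assumption 1, consider any acquisition rule that does not see unrevealed labels. For every $\delta>0$, for large pools and all $s\le S$,*

$$\|\pi_s-\bar\pi_s\|\le\delta,\qquad \sup_x\|\hat p_s(x)-p_{\tilde\pi_s}(x)\|\le\delta.\tag{2}$$

*If the weights are frozen at $1/\pi_1$, or if acquisition is random and $\nu=0$, then $\mathrm{Acc}(\hat h_s)\to\mathrm{Acc}^\star$ in probability.*

Any failure must therefore come from combining refreshed weights with selective acquisition.

**Motivation.** Take three equally likely unit Gaussians with means $-\mu,0,\mu$, and put $r_\star=e^{\mu^2/2}$. If the labeled prior is proportional to $(1,r,1)$ with $r<r_\star$, the middle class is predicted on $|x|<\mu^{-1}\log(r_\star/r)$. Labels drawn equally from the two boundaries have proportions $(1,r',1)$, where

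$$r'=\frac{2r}{1+r^2/r_\star^2}>r.$$

The middle class borders both boundaries, so it is collected too often and its region shrinks. The pressure stops only at $r=r_\star$, when the region is a single point.

## 3 Cross-Phase Analysis

### 3.1 Self-Reinforcing Uncertainty

Measure the confidence of logits $z$ by the entropy deficit $G(z)=\mathrm{KL}(\sigma(z)\,\|\,u)$. Suppose a fraction $\alpha$ of the labeled set is newly drawn from a posterior $q$. To first order, $\log\pi$ then moves by $\alpha(q/\pi-\mathbf 1)$, and the rebalanced logits move oppositely.

**Proposition 2** (Labeling reduces confidence)**.** *Let $q$ be a positive probability vector and $\pi$ a positive vector. Put $z=\log q-\log\pi$ and $p=\sigma(z)$. Then $\langle\nabla G(z),\mathbf 1\rangle=0$ and*

$$\langle\nabla G(z),q/\pi\rangle\ \ge\ \frac{C\min_yp_y^2}{\max_y\pi_y}\,G(z).\tag{3}$$

### 3.2 Collapse onto a Single Input

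Entropy sampling selects inputs with the smallest $G$, and Proposition 2 makes that minimum smaller still.

**Theorem 3** (Collapse for general distributions)**.** *Under Assumption 1, use entropy sampling. There are $A,a>0$, depending only on $C$ and $\kappa$, with the following property. Let $\mathcal E_S$ be the event that some $x^\star\in\mathcal X$ satisfies*

$$\|\pi_S-\eta(x^\star)\|+\sup_x\|\hat p_S(x)-p_{\eta(x^\star)}(x)\|\le AS^{-a}.\tag{4}$$

*For every $S$ and every $0<\nu\le S^{-2}$,*

$$\lim_{\varepsilon\to0}\ \liminf_{M\to\infty}\ \Pr(\mathcal E_S)=1.$$

The loop thus approaches a rule of the form

$$x\longmapsto\arg\max_y\ \frac{\eta_y(x)}{\eta_y(x^\star)}.$$

The posterior of one input has replaced the pool prior. The weights can remain correct only if some input has posterior exactly $\pi_{\rm pool}$. All classes tie at $x^\star$, which can leave no room for some of them.

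**Corollary 4** (Only extreme classes survive)**.** *Suppose also that $\mathcal X\subset\mathbb R^d$, that $P$ has bounded density, and that $\eta_y(x)\propto\exp(\langle\mu_y,x\rangle+b_y)$ with distinct $\mu_y$. On $\mathcal E_S$, every class with $\mu_y\in\mathrm{conv}\{\mu_j:j\ne y\}$ satisfies $P(\hat h_S(x)=y)=O(S^{-a})$.*

### 3.3 Ordered Classes

Labels such as severity grades and ratings are ordered along a latent scale. For these, the choice among the three scores does not matter and no symmetry breaking is needed.

**Assumption 2** (Ordered labels)**.** There is a continuous surjection $t:\mathcal X\to[0,1]$ whose law under $P$ has bounded density. For each $y<C$, we have $\eta_{y+1}(x)/\eta_y(x)=r_y(t(x))$, where $r_y$ is continuously differentiable and $r_y'>0$.

**Theorem 5** (Erasure of all intermediate classes)**.** *Under Assumptions 1 and 2, take $\nu=0$ and any of the three scores. There are $A,a>0$, depending only on the distribution, such that for every $S$, every sufficiently small $\varepsilon$, and large pools,*

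$$P\big(\hat h_S(x)\notin\{1,C\}\big)\le AS^{-a},\qquad \mathrm{Acc}(\hat h_S)\le\frac2C+AS^{-a}.\tag{5}$$

For example, take $C$ equally likely unit Gaussians with means $\mu,2\mu,\dots,C\mu$, each truncated to $[0,(C+1)\mu]$. For large $\mu$, Proposition 1 makes the first-phase classifier almost perfect. Further labels, all drawn from the true posterior, then reduce its accuracy to at most $2/C+AS^{-a}$.

## 4 Almost-Sure Analysis

Section 3 uses a large random initial set to make training accurate everywhere. We now remove that device and let the learner query one label at a time, indefinitely.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\eta(x)=\sigma(W^\star x+b^\star)$. All parameters are normalized to have zero column sums. Start from any $n_0\ge3$ labeled examples containing every class. With $n$ labels and labeled prior $\pi_n$, fit

$$(W_n,b_n)=\arg\min_{W,b}\ \sum_{i\le n}\frac{\ell(Wx_i+b,y_i)}{\pi_n(y_i)}+\frac{\lambda\log n}2\|W\|_F^2,\qquad\lambda>0.\tag{6}$$

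Put $\hat p_n(x)=\sigma(W_nx+b_n)$. Query any $x_{n+1}$ whose entropy under $\hat p_n$ is within $n^{-2}$ of the maximum over $\mathcal X$, and receive a fresh label from $\eta(x_{n+1})$.

**Theorem 6** (Almost-sure collapse)**.** *Almost surely there is $x^\star\in\mathcal X$ such that, with path-dependent constants:*

1. *$\pi_n\to\eta(x^\star)$ and $\sum_{i\le n}\|\eta(x_i)-\eta(x^\star)\|^2=O(\log^2n)$.*
2. *$\|\hat p_n(x_{n+1})-u\|=O(n^{-1}\log^2n)$.*
3. *If $W^\star$ has rank $d$, every pair of classes has equal fitted logits at some point within $O(n^{-1/2}\log n)$ of $x^\star$.*

For $d=1$ and $W^\star\neq0$, with ties broken by class index, at most two classes are therefore predicted outside a vanishing interval. With i.i.d. queries of nonsingular covariance, the same estimator is consistent, by Eq. 13 below.

The main difficulty is that one label moves the fitted posterior at least as much, in order, as it moves the weights. We show that this movement is a martingale up to errors totaling $O(\sqrt{\log n})$. The drift from Proposition 2 has total step size of order $\log n$ and so prevails.

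## 5 Related Work

**Rebalancing in active learning.** The closest earlier work is Bloodgood & Vijay-Shanker (2009). They observed with binary support vector machines that costs estimated from the initial random sample outperform refreshed costs. The frozen weights in Proposition 1 are their proposal. Their study is empirical, and erasure through the mechanism above needs more than two classes. At an input where all classes tie, the posterior equals the labeled prior, so the counts evolve as a driftless Pólya urn. With two classes, every boundary point is already such an input. Zhao et al. (2021) combine class-balanced sampling with importance weights under label shift. Farquhar et al. (2021) correct acquisition bias using selection probabilities.

**Theory of uncertainty sampling.** Known failures include missed regions (Dasgupta & Hsu, 2008), poor local optima (Mussmann & Liang, 2018) and high-dimensional inefficiency (Tifrea et al., 2023). Liu & Li (2023) show that standard binary uncertainty rules preserve calibration. The failure in Sec. 3 occurs with a correct model, global optimization and a uniformly accurate estimate of the posterior.

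**Reinforcement and incomplete learning.** Competition between neighboring classes resembles the graph-based urn of Benaïm et al. (2015), except that our competing classes and their probabilities change with the classifier. The concentration of queries in Theorem 6 recalls the incomplete learning of Lai & Robbins (1982). Our estimation bounds use the self-normalized inequality and elliptical potential argument of Abbasi-Yadkori et al. (2011).

## 6 Conclusion

Correcting fully for the current labeled prior can destroy a classifier that was already nearly optimal. Entropy sampling turns that prior into the posterior of one input, and the correction can then remove whole classes. In the phase protocol, keeping the weights of the initial random sample avoids the failure for every acquisition rule.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

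M. Benaïm, I. Benjamini, J. Chen, and Y. Lima. A generalized Pólya's urn with graph based interactions. *Random Structures & Algorithms*, 2015.

M. Bloodgood and K. Vijay-Shanker. Taking into account the differences between actively and passively acquired data. *NAACL-HLT*, 2009. arXiv:1409.4835.

S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. *ICML*, 2008.

S. Farquhar, Y. Gal, and T. Rainforth. On statistical bias in active learning: How and when to fix it. *ICLR*, 2021.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 1982.

D. Lewis and W. Gale. A sequential algorithm for training text classifiers. *SIGIR*, 1994.

S. Liu and X. Li. Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719, 2023.

A. K. Menon et al. Long-tail learning via logit adjustment. *ICLR*, 2021.

S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018.

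A. Tifrea, J. Clarysse, and F. Yang. Margin-based sampling in high dimensions: When being active is less efficient than staying passive. *ICML*, 2023.

D. P. Tran et al. FalOTS: Orthogonal target-aware SAM for federated active learning under global class imbalance. arXiv:2612.12503, 2026.

B. Zadrozny. Learning and evaluating classifiers under sample selection bias. *ICML*, 2004.

E. Zhao, A. Liu, A. Anandkumar, and Y. Yue. Active learning under label shift. *AISTATS*, 2021.

J. Zhu and E. Hovy. Active learning for word sense disambiguation with methods for addressing the class imbalance problem. *EMNLP-CoNLL*, 2007.

# Appendix

## A Complete Proofs for the Phase Protocol

### A.1 Proof of Proposition 1

List the labeled examples in order of acquisition. Given the pool inputs and the history, $y_i$ has law $\eta(x_i)$. Azuma's inequality gives the first bound in Eq. 2. In particular, $\pi_s\ge\kappa/2$ and $\|\log w_s\|_\infty\le R$ for large pools.

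For fixed $f\in\mathcal F$ and $\|\log w\|_\infty\le R$, the conditional mean of the $i$-th weighted loss is

$$\langle w,\eta(x_i)\rangle\,\mathrm{KL}\big(p_{1/w}(x_i)\,\|\,\sigma(f(x_i))\big)$$

plus a term independent of $f$. The losses are bounded and uniformly Lipschitz on the compact set of pairs $(w,f)$. Azuma's inequality on a finite net shows that the average loss differs from the average conditional mean by $o_{\Pr}(1)$, uniformly in $(w,f)$.

The divergence vanishes at $f=\log\eta+\log w\in\mathcal F$. Hence, uniformly in $w$, every minimizer has average divergence $o_{\Pr}(1)$ on the labeled inputs. The initial random inputs form at least a fraction $1/S$ of these. The uniform law of large numbers therefore makes the $P$-expected divergence $o_{\Pr}(1)$.

This expectation is continuous in $(w,f)$. By full support, it vanishes only if $\sigma(f)=p_{1/w}$ everywhere. Compactness now gives the second bound in Eq. 2. Taking $w=\mathbf 1$ covers logit adjustment.

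In both of the final cases, the prior used for weighting converges to $\pi_{\rm pool}$. By Eq. 1, the accuracy deficit is $O(\sup_x\|\hat p_s(x)-p_{\pi_{\rm pool}}(x)\|)$, which tends to zero. □

### A.2 Proof of Proposition 2

We have $\partial_yG=p_y(\log p_y-\sum_jp_j\log p_j)$, and these derivatives sum to zero. Moreover,

$$\begin{aligned}\langle\nabla G,p\rangle&=\tfrac12\sum_{y,j}p_yp_j(p_y-p_j)(\log p_y-\log p_j)\\&\ge C\min_yp_y^2\sum_y(p_y-1/C)\log p_y\\&=C\min_yp_y^2\,\big[\mathrm{KL}(p\|u)+\mathrm{KL}(u\|p)\big].\end{aligned}$$

The inequality holds because every term of the double sum is nonnegative. Finally, $q/\pi=Zp$ with $Z=\sum_yq_y/\pi_y\ge1/\max_y\pi_y$. □

### A.3 Two Auxiliary Lemmas

**Lemma 7** (Acquired inputs nearly maximize the score)**.** *Let $U$ be continuous, and fix $S$ and $\Delta>0$. For all sufficiently small $\varepsilon$ and large pools, every input $x$ acquired in phase $s<S$ satisfies*

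$$U(p_{\tilde\pi_s}(x))\ge\max_{x'}U(p_{\tilde\pi_s}(x'))-\Delta.$$

*Proof.* Cover $\mathcal X$ by finitely many open balls on which $U\circ p_\pi$ varies by at most $\Delta/2$, uniformly over $\|\log\pi\|_\infty\le R$. Every ball has mass at least some $\varphi>0$ under every $P_k$. If $S\varepsilon<\varphi/2$, then for large pools every client has an input in every ball that is never labeled.

By Proposition 1, all fitted scores are accurate to $\Delta/4$. Compare a selected input with a never-selected input in a ball containing a maximizer. □

Throughout, $\alpha_s=1/(s+1)$. Writing $\operatorname{avg}_i$ for the average over the inputs acquired in phase $s$,

$$\bar\pi_{s+1}=(1-\alpha_s)\bar\pi_s+\alpha_s\operatorname{avg}_i\eta(x_i).\tag{7}$$

**Lemma 8** (Recursion)**.** *Let $0<c\le1/2$. If $v_s\ge0$, $v_1\le B$ and $v_{s+1}\le(1-c\alpha_s)v_s+B\alpha_s^2$ for $s<S$, then $v_S=O(BS^{-c})$.*

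*Proof.* Since $(s+2)^c\le(s+1)^c(1+c\alpha_s)$, the sequence $(s+1)^cv_s$ increases by at most $B(s+2)^c\alpha_s^2$ per step. These increments are summable. □

### A.4 Proof of Theorem 3

Constants here depend only on $C$ and $\kappa$. Define

$$V(b)=\min_xG(\log\eta(x)-b),\qquad g(x,b)=\nabla G(\log\eta(x)-b).$$

**Near-minimizers have nearly equal gradients.** The function $V$ is locally Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. At such a point $b$, every minimizer $x$ satisfies $g(x,b)=-\nabla V(b)$, because $G(\log\eta(x)-\cdot)-V$ attains its minimum there.

Let $\omega_\Delta(b)$ be the largest value of $\|g(x,b)-g(x',b)\|$ over pairs of inputs within $\Delta$ of the minimum. By compactness, $\omega_\Delta$ is upper semicontinuous and decreases to zero almost everywhere as $\Delta\downarrow0$.

Put $\beta_s=\log\tilde\pi_s$. Given $\pi_s>0$, it has density at most $(2\nu)^{-C}$. Thus

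$$\Pr\big(\|\beta_s\|_\infty\le R,\ \omega_\Delta(\beta_s)>S^{-2}\big)\le(2\nu)^{-C}\,\mathrm{Leb}\{b\in[-R,R]^C:\omega_\Delta(b)>S^{-2}\}.$$

The right side tends to zero with $\Delta$ and does not depend on $\varepsilon$ or $M$. Given $\zeta>0$, choose $\Delta$ to make it at most $\zeta/S$, and take $\varepsilon$ small enough for Lemma 7.

With probability at least $1-\zeta-o(1)$, three statements then hold in every phase: the conclusion of Lemma 7, Eq. 2 with $\delta=\kappa S^{-2}/2$, and $\omega_\Delta(\beta_s)\le S^{-2}$. We work on this event.

**Contraction.** Put $b_s=\log\bar\pi_s$. For $s<S$ we have $S^{-2}\le\alpha_s^2$, so $\beta_s-b_s=O(\alpha_s^2)$. By Eq. 7,

$$b_{s+1}-\beta_s=\alpha_s\big(\operatorname{avg}_i\eta(x_i)/\tilde\pi_s-\mathbf 1\big)+O(\alpha_s^2).$$

Let $x^\circ$ attain $V(\beta_s)$. Taylor expansion and Proposition 2 give

$$\begin{aligned}V(b_{s+1})&\le G(\log\eta(x^\circ)-b_{s+1})\\&\le V(\beta_s)-\alpha_s\operatorname{avg}_i\langle g(x^\circ,\beta_s),\eta(x_i)/\tilde\pi_s\rangle+O(\alpha_s^2)\\&\le V(\beta_s)-\alpha_s\operatorname{avg}_i\langle g(x_i,\beta_s),\eta(x_i)/\tilde\pi_s\rangle+O(\alpha_s^2)\\&\le(1-c\alpha_s)V(b_s)+O(\alpha_s^2)\end{aligned}$$

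for some $c\in(0,1/2]$. Lemma 8 yields $V(b_S)=O(S^{-c})$.

Let $x^\star$ attain $V(b_S)$. Pinsker's inequality gives $p_{\bar\pi_S}(x^\star)=u+O(S^{-c/2})$. Since $\eta(x^\star)\propto\bar\pi_S\,p_{\bar\pi_S}(x^\star)$, we obtain $\eta(x^\star)=\bar\pi_S+O(S^{-c/2})$. Eq. 2 and the Lipschitz dependence of $p_\pi$ on $\log\pi$ give Eq. 4 with $a=c/2$. □

### A.5 Proof of Corollary 4

The logits of $p_{\eta(x^\star)}(x)$ are $\langle\mu_j,x-x^\star\rangle$, up to a common shift. Its entries are bounded below. By Eq. 4, $\hat h_S(x)=y$ therefore implies

$$\langle\mu_j-\mu_y,x-x^\star\rangle\le\delta\quad\text{for all }j,\qquad\delta=O(S^{-a}).$$

Write $\mu_y=\sum_{j\ne y}\lambda_j\mu_j$ as a convex combination. The $\lambda$-average of the left sides is zero. Any fixed $j$ with $\lambda_j>0$ thus satisfies $|\langle\mu_j-\mu_y,x-x^\star\rangle|\le\delta/\lambda_j$. This slab has probability $O(\delta)$. □

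### A.6 Proof of Theorem 5

**Location of the queries.** Let $\pi$ lie in the compact set $\operatorname{conv}\eta(\mathcal X)$. The ratio $\pi_{y+1}/\pi_y$ is a weighted mean of values of $r_y$. It therefore equals $r_y(a_y)$ for a unique $a_y\in[0,1]$, which depends continuously on $\pi$. Put $a^-=\min_ya_y$ and $a^+=\max_ya_y$.

The vector $p=p_\pi(x)$ depends only on $t=t(x)$, with $p_{y+1}/p_y=r_y(t)/r_y(a_y)$. For $t<a^-$, these ratios are below one and strictly increasing. Hence $p_1>\dots>p_C$, and both $p_1$ and $p_1-p_2=p_1(1-p_2/p_1)$ strictly decrease in $t$.

The derivative of the entropy is $-\mathrm{Cov}_{y\sim p}(\log p_y,\partial_t\log p_y)$. It is positive, because the first argument decreases in $y$ and the second increases.

All three scores thus strictly increase below $a^-$. By symmetry they strictly decrease above $a^+$. Set $h=S^{-2}$. By compactness, inputs with $t$ at distance at least $h$ from $[a^-,a^+]$ fall short of the maximal score by a positive amount, uniformly in $\pi$.

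Now take $\pi=\bar\pi_s$. By Proposition 1 and Lemma 7, for small $\varepsilon$ and large pools, every acquired $t_i=t(x_i)$ lies in

$$[t^-,t^+]:=[a^--h,\ a^++h]\cap[0,1].$$

**Contraction.** Let $a_y'$ correspond to $\bar\pi_{s+1}$. By Eq. 7,

$$r_y(a_y')=\frac{(1-\alpha_s)\bar\pi_s(y)\,r_y(a_y)+\alpha_s\operatorname{avg}_i\eta_y(x_i)\,r_y(t_i)}{\bar\pi_{s+1}(y)}.$$

This is a convex combination of values at most $r_y(t^+)$, so

$$r_y(t^+)-r_y(a_y')\ge\kappa\alpha_s\operatorname{avg}_i\big(r_y(t^+)-r_y(t_i)\big).$$

Put $c=\kappa\min_y(\min r_y'/\max r_y')\le1/2$. The last inequality and its counterpart at $t^-$ give, for every $y$,

$$t^+-a_y'\ge c\alpha_s\operatorname{avg}_i(t^+-t_i),\qquad a_y'-t^-\ge c\alpha_s\operatorname{avg}_i(t_i-t^-).$$

Apply the first to the largest $a_y'$ and the second to the smallest. The width $D_s=a^+-a^-$ then satisfies

$$D_{s+1}\le(1-c\alpha_s)(t^+-t^-)\le(1-c\alpha_s)D_s+2\alpha_s^2.$$

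Lemma 8 gives $D_S=O(S^{-c})$.

Outside the final interval $[t^-,t^+]$, class $1$ or class $C$ leads by a uniformly positive gap. By Eq. 2, $\hat h_S$ predicts that class there. The bounded density of $t$ gives the first bound in Eq. 5. The second follows because each intermediate class $y$ has recall at most $P(\hat h_S=y)/\kappa$. □

## B Complete Proof of Theorem 6

All statements hold almost surely. The constants $c>0$ and those in $O(\cdot)$ may depend on the path, but not on $n$.

### B.1 Notation and Leverage Bounds

Put $\phi_i=(x_i,1)$ and $\theta^\star=(W^\star,b^\star)$. Let $\theta_n$ be $(W_n,b_n+\log\pi_n)$ with its last column centered, so that $\hat p_n(x_i)=\sigma(\theta_n\phi_i-\log\pi_n)$. Define

$$A_n=I+\sum_{i\le n}\phi_i\phi_i^\top,\qquad l_n=\phi_{n+1}^\top A_n^{-1}\phi_{n+1},$$

and the dual norms $\|\theta\|_n^2=\operatorname{tr}(\theta A_n\theta^\top)$ and $\|\theta\|_{n,*}^2=\operatorname{tr}(\theta A_n^{-1}\theta^\top)$. They satisfy

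$$\|\theta\|_F\le\|\theta\|_n,\qquad\|\theta\phi_{n+1}\|\le\sqrt{l_n}\|\theta\|_n,\qquad\Big\|\sum_{i\le n}v_i\phi_i^\top\Big\|_{n,*}^2\le\sum_{i\le n}\|v_i\|^2.\tag{8}$$

The leverages $l_n$ are bounded, and

$$l_n\ge\frac1{n+1},\qquad\sum_{i\le n}l_i=O(\log n),\qquad\sum_nl_n^{3/2}<\infty.\tag{9}$$

The first bound is Cauchy–Schwarz applied to the last coordinate of $\phi_{n+1}$. For the others, keep any $k$ points and delete the rest, which only increases their leverages. The resulting sum of $\log(1+l)$ is a log-determinant of size $O(\log(1+k))$. Hence any $k$ leverages sum to $O(\log(1+k))$, and the $k$-th largest is $O(k^{-1}\log(1+k))$.

Let $\bar\pi_n=n^{-1}\sum_{i\le n}\eta(x_i)$. Azuma's inequality and Borel–Cantelli give

$$\|\pi_n-\bar\pi_n\|^2=O(n^{-1}\log n).\tag{10}$$

Since $\eta$ is bounded below, all $\pi_n$ lie in $\Pi_j=\{\pi\text{ in the simplex}:\min_y\pi_y\ge1/j\}$ for some integer $j$. Optimality of the intercept in Eq. 6 gives

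$$\sum_{i\le n}\omega_i\hat p_n(x_i)=u,\qquad\omega_i=\frac1{Cn\,\pi_n(y_i)},\qquad\sum_i\omega_i=1.\tag{11}$$

Each $\omega_i$ is of order $1/n$.

### B.2 Estimation Error

Define

$$\psi_i(\theta,\pi)=\frac{\sigma(\theta\phi_i-\log\pi)-e_{y_i}}{\pi(y_i)}\,\phi_i^\top,\qquad\Psi_n=\sum_{i\le n}\psi_i.$$

For $i>n_0$ and every fixed positive $\pi$, the conditional mean of $\psi_i(\theta^\star,\pi)$ is zero. So is that of its derivative in $\pi$.

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For martingale differences $|\zeta_i|\le B$ and predictable $\phi_i$, it states that with probability at least $1-\delta$,

$$\Big\|\sum_{i\le n}\zeta_i\phi_i\Big\|_{A_n^{-1}}^2\le2B^2\log\big(\det(A_n)^{1/2}/\delta\big).$$

Apply it coordinatewise on a $1/n$-net of $\Pi_j$ with $\delta=n^{-C-2}$. The initial examples and the net approximation contribute $O(1)$. Borel–Cantelli then gives, for every $j$,

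$$\sup_{\pi\in\Pi_j}\big(\|\Psi_n(\theta^\star,\pi)\|_{n,*}+\|\partial_\pi\Psi_n(\theta^\star,\pi)\|_{n,*}\big)=O(\sqrt{\log n}).\tag{12}$$

By Eq. 11, no class has a strictly larger logit than another at every labeled input. Thus $\|b_n\|=O(\|W_n\|_F)$, and $D=\theta_n-\theta^\star$ satisfies $\|D\|_F=O(1+\|W_n\|_F)$.

For bounded $z$ and centered $v$, local strong convexity and global convexity give

$$\mathrm{KL}(\sigma(z)\|\sigma(z+v))\ge c\|v\|^2/(1+\|v\|).$$

Put $E^2=\sum_{i\le n}\|D\phi_i\|^2$. Comparing the objective at $\theta_n$ and $\theta^\star$ and using Eq. 12,

$$\frac{cE^2}{1+\|D\|_F}+\frac{\lambda\log n}2\|W_n\|_F^2\le O(\sqrt{\log n})(E+\|D\|_F)+O(\log n).$$

By the arithmetic–geometric mean inequality, the term in $E$ on the right is at most half the first term on the left plus $O((1+\|D\|_F)\log n)$. The remaining right side is $O((1+\|W_n\|_F)\log n)$. Hence $W_n$ and $\theta_n$ are bounded, and

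$$\|\theta_n-\theta^\star\|_n^2=O(\log n).\tag{13}$$

This argument holds for any acquisition rule. By Eq. 8, the estimated posterior $q_n=\sigma(\theta_n\phi_{n+1})$ satisfies

$$\|q_n-\eta(x_{n+1})\|=O(\sqrt{l_n\log n}).\tag{14}$$

### B.3 The Effect of One Label

Let $\Phi_n(\theta,\pi)=\Psi_n(\theta,\pi)+\lambda\log n\,(W,0)$, where $W$ is the slope part of $\theta$. Then $\Phi_n(\theta_n,\pi_n)=0$.

On bounded sets, the $\theta$-Jacobian $J$ of $\Phi_n$ or $\Phi_{n+1}$ satisfies $\langle v,Jv\rangle\ge c\|v\|_n^2$. Indeed, the loss controls every $\|v\phi_i\|^2$, the penalty controls the slopes, and together they control the intercept. Consequently $\|J^{-1}v\|_n=O(\|v\|_{n,*})$.

Eqs. 8, 12 and 13 give $\|\partial_\pi\Psi_n(\theta_n,\pi)\|_{n,*}=O(\sqrt{\log n})$ on $\Pi_j$. Since $\pi_{n+1}-\pi_n=O(1/n)$,

$$\Phi_{n+1}(\theta_n,\pi_{n+1})=\psi+\rho,\qquad\psi=\psi_{n+1}(\theta_n,\pi_n),\qquad\|\rho\|_{n,*}=O(n^{-1}\sqrt{\log n}).$$

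Also $\|\psi\|_{n,*}=O(\sqrt{l_n})$.

Put $\delta=\theta_{n+1}-\theta_n$. Let $\bar J$ be the mean Jacobian of $\Phi_{n+1}(\cdot,\pi_{n+1})$ along the segment from $\theta_n$ to $\theta_{n+1}$. Then $\bar J\delta=-\psi-\rho$, so $\|\delta\|_n=O(\sqrt{l_n})$.

Let $J_n$ be the Jacobian of $\Phi_n$ at $(\theta_n,\pi_n)$. In $\bar J-J_n$, the logit Hessian of each old weighted loss changes by $O(\|\delta\|_F+1/n)=O(\sqrt{l_n})$. By Eq. 8, the old examples contribute $O(l_n)$ to $\|(\bar J-J_n)\delta\|_{n,*}$. The new example and the change in penalty contribute $O(l_n^{3/2})$. Using $1/n=O(l_n)$, we conclude that

$$\delta\phi_{n+1}=\chi_{n+1}+O(l_n^{3/2}\sqrt{\log n}),\qquad\chi_{n+1}=-(J_n^{-1}\psi)\phi_{n+1}.\tag{15}$$

For every possible label, $\chi_{n+1}=O(l_n)$. The operator $J_n$ is known before the label arrives, and $\psi$ would have mean zero if the label had law $q_n$. Writing $\mathbb E_n$ for expectation over $y_{n+1}$, Eq. 14 therefore gives

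$$\mathbb E_n\chi_{n+1}=O(l_n^{3/2}\sqrt{\log n}).\tag{16}$$

### B.4 Drift of the Entropy Deficit

Put $z_n=\theta_n\phi_{n+1}-\log\pi_n$ and $G_n=G(z_n)$. The input $x_{n+1}$ remains a candidate for the next query, so

$$G_{n+1}\le G(\theta_{n+1}\phi_{n+1}-\log\pi_{n+1})+n^{-2}.$$

Also $\log\pi_{n+1}-\log\pi_n=(e_{y_{n+1}}/\pi_n-\mathbf 1)/(n+1)+O(n^{-2})$. Eq. 15 and Taylor expansion yield

$$G_{n+1}\le G_n+\zeta_{n+1}+O(l_n^{3/2}\sqrt{\log n}),\qquad\zeta_{n+1}=\Big\langle\nabla G(z_n),\ \chi_{n+1}-\frac{e_{y_{n+1}}}{(n+1)\pi_n}\Big\rangle.$$

Apply Proposition 2 with $q=q_n$. Together with Eqs. 14 and 16, it gives

$$\mathbb E_n\zeta_{n+1}\le-cG_n/n+O(l_n^{3/2}\sqrt{\log n}).$$

The conditional variances of $\zeta_{n+1}$ are $O(l_n^2)$ and hence summable, so $\sum_n(\zeta_{n+1}-\mathbb E_n\zeta_{n+1})$ converges. Summing, and using $G_n\ge0$ and Eq. 9,

$$\sum_{n\le N}G_n/n=O(\sqrt{\log N}).\tag{17}$$

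### B.5 From Drift to Convergence

Let $Q_n=\log^2n+\sum_{n_0\le i<n}G_i$. Eq. 17 gives $\sum_{n\le N}Q_n/n^2=O(\sqrt{\log N})$, so $\liminf Q_n/n=0$.

Put $d_n=\|\eta(x_{n+1})-\bar\pi_n\|$. Since $q_n\propto\pi_n\hat p_n(x_{n+1})$, Pinsker's inequality gives $\|q_n-\pi_n\|^2=O(G_n)$. Eqs. 10 and 14 then give $d_n^2=O(G_n+l_n\log n)$. Adding $x_{n+1}$ raises the sum of squared deviations of the posteriors by at most $d_n^2$. Hence

$$\sum_{i\le n}\|\eta(x_i)-\bar\pi_n\|^2\le O(1)+\sum_{n_0\le i<n}d_i^2=O(Q_n).\tag{18}$$

The true centered logits are Lipschitz functions of $\eta$. By Eqs. 13 and 18, the fitted logits at the labeled inputs therefore have $\omega$-weighted variance $O(Q_n/n)$.

The point $\tilde x=\sum_i\omega_ix_i$ belongs to $\mathcal X$, and its logits are the weighted mean of those logits. Expand Eq. 11 around this mean. The linear term cancels, leaving $\hat p_n(\tilde x)=u+O(Q_n/n)$. Since $\mathrm{KL}(p\|u)\le C\|p-u\|^2$ and $Q_n\ge1$, the acquisition rule gives

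$$G_n\le B(Q_n/n)^2\tag{19}$$

for some finite $B$.

Choose a large $n$ with $Q_n\le n/(4B)$. While this inequality holds, Eq. 19 gives

$$Q_{n+1}\le\Big(1+\frac1{4n}\Big)Q_n+\frac{3\log n}n\le\frac{n+1}{4B}.$$

It thus holds forever, and the first inequality gives $Q_n=O(n^{1/4})$. By Eq. 19, $\sum_nG_n<\infty$. Therefore $Q_n=O(\log^2n)$ and $G_n=O(n^{-2}\log^4n)$. Pinsker's inequality proves part 2.

Next, $\|\bar\pi_{n+1}-\bar\pi_n\|=d_n/(n+1)$. By Eq. 18 and Cauchy–Schwarz, these increments sum to $O(N^{-1/2}\log N)$ over $N\le n<2N$. Hence $\bar\pi_n$ converges to some $\pi_\infty$ at that rate. Eq. 18 now gives

$$\sum_{i\le n}\|\eta(x_i)-\pi_\infty\|^2=O(\log^2n).$$

Since $\eta(\mathcal X)$ is closed, $\pi_\infty=\eta(x^\star)$ for some $x^\star$. With Eq. 10, this proves part 1.

### B.6 Decision Boundaries

If $W^\star$ has rank $d$, then $\|x-x^\star\|=O(\|\eta(x)-\eta(x^\star)\|)$ on $\mathcal X$. Part 1 gives $\sum_{i\le n}\|x_i-x^\star\|^2=O(\log^2n)$.

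Fix two classes, and let $L(x)$ be the affine difference of their fitted logits. By the mean value theorem, the difference of their probabilities at $x_i$ is $\Lambda_iL(x_i)$, with $\Lambda_i\in[c,1]$. Eq. 11 gives $\sum_i\omega_i\Lambda_iL(x_i)=0$. Thus $L$ vanishes at

$$\frac{\sum_i\omega_i\Lambda_ix_i}{\sum_i\omega_i\Lambda_i}.$$

The weights in this mean are $O(1/n)$. By Cauchy–Schwarz, the mean lies within $O(n^{-1/2}\log n)$ of $x^\star$. This proves part 3. □

## C Limitations and Discussion

**Time scale.** The results are asymptotic. The exponents in Theorems 3 and 5 deteriorate as $\kappa$ decreases, and the budget must be a small fraction of the pool. We do not claim complete erasure within the few phases of a typical benchmark.

**Scope.** We assume exact training, a well-specified model and a posterior shared by all clients. Label-skewed clients with separate budgets, interpolating networks and partial corrections are not covered. Theorem 3 holds in any dimension, but Corollary 4 gives erasure only when some class vector is not an extreme point.
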